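# A Short Proof of the LEAP Regret Bound for Repeated Contextual Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who repeatedly posts prices to one buyer, and a buyer who maximizes her expected $\gamma$-discounted surplus. Her value is linear in a bounded context vector, drawn i.i.d. from a distribution with a nonsingular second-moment matrix. Amin, Rostamizadeh and Syed showed that their LEAP algorithm, suitably tuned, has regret $\tilde O(T^{2/3})$ in this setting for fixed $\gamma<1$. We give a short proof of their theorem, for the same algorithm and tuning and with smaller constants. It consists of one exchange argument for the buyer and one inequality for a single step of the seller's update. The only concentration result it needs is Hoeffding's lemma.

## 1 Introduction

A publisher who sells impressions on an ad exchange often meets the same advertiser many times, and would like to learn how her value depends on the features of an impression. The advertiser can anticipate this. She may turn down a good price today in order to be quoted a better one tomorrow.

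Amin, Rostamizadeh and Syed [2] showed that a simple algorithm, LEAP, withstands such a buyer if she discounts the future. LEAP first offers random prices and fits a linear model to her answers by stochastic gradient descent (SGD). It then prices slightly below the fitted value. Their main result (Theorem 2 of [2]) bounds its regret by $O\big(T^{2/3}\sqrt{\log T/\log(1/\gamma)}\big)$.

Their proof has two halves. The first bounds the random number of rounds on which the buyer lies. It applies a Chernoff bound to the rounds on which price and value nearly coincide, estimates the surplus lost on the other lies, and converts this estimate into a tail bound (Lemmas 7, 8, 2 and 3 of [2]). The second half unrolls the SGD recursion. It controls the resulting martingale at all times simultaneously and then solves a nonlinear recurrence by induction, importing both steps from Rakhlin et al. [10] (Lemmas 4, 9 and 10 of [2]).

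Our proof does not count lies. An optimal buyer lies only when the price is within a *deterministic* distance $b_t$ of her value. Because the price is uniformly random, this biases her answer by at most $b_t$. A deterministic bias passes through an exponential moment as a constant factor, so the whole learning phase can be analyzed one step at a time. We need no unrolling, no maximal inequality and no union bound over failure probabilities.

**Summary of results:** All results are for the model of Section 3. In Section 4 we prove two lemmas and deduce a regret bound (Theorem 1), which contains the theorem of [2] (Corollary 1) and also covers the truthful buyer. In Section 5, which the main proof does not need, we show that with a different safety margin the discount factor affects only a term of order $T^{1/3}$.

## 2 Related work

Strategic regret was introduced by Amin et al. [1], who also showed that it cannot be sublinear unless the buyer discounts. The only complete proof of the LEAP guarantee that we know is the original one [2]. The survey of Nedelec et al. [9] outlines the same route through the number of lies, and Golrezaei et al. [5] also bound the number of lies in their analysis of multi-buyer contextual auctions. Better rates are known for other algorithms, for example the bisection method of Zhiyanov and Drutsa [11]. Our subject is the guarantee for LEAP itself.

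Both of our tools have precedents. Weighing the immediate cost of a lie against all discounted future gains is a standard device in non-contextual pricing [8, 4]. Haghtalab et al. [6, Proposition 2.1] state it in general form: an agent whose actions have only delayed consequences approximately best-responds. Lemma 1 is this argument with a delay that depends on the round.

The idea of running the SGD recursion on the moment generating function of $t\|\mathbf w_{t+1}-\mathbf w^*\|^2$ is due to Harvey et al. [7, Theorems 4.1 and 7.5]. Chen et al. [3] use a similar time-scaled exponential supermartingale. These results concern unbiased gradients. The general recursion theorem of [7] charges for the worst single round, which does not suffice here, since the last learning rounds may have constant bias. Lemma 2 adapts their method so that it charges for the sum of the biases.

Our contribution is the observation that these two arguments fit together and replace both halves of the original analysis. We prove both in full.

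## 3 Preliminaries and Model

The model is that of [2]. On each round $t=1,\dots,T$, a context $\mathbf x_t\in\mathbb R^d$ is drawn independently from a distribution $\mathcal D$ and shown to both parties. The buyer's value is $v_t=\mathbf w^*\cdot\mathbf x_t$, where $\mathbf w^*$ is unknown to the seller. The seller posts a price $p_t$, and the buyer accepts ($a_t=1$) or rejects ($a_t=0$). We assume
$$\|\mathbf x_t\|\le1,\qquad \|\mathbf w^*\|\le 1,\qquad v_t\in[0,1],\qquad 2E[\mathbf x_t\mathbf x_t^\top]\succeq\lambda I\ \text{ for some }\lambda>0 .$$
The last condition says that the squared loss $E[(\mathbf w\cdot\mathbf x_t-v_t)^2]$ is $\lambda$-strongly convex in $\mathbf w$. Together with the first, it implies $\lambda\le2$.

The seller announces his algorithm in advance. The buyer chooses $a_t$ as a function of what she has seen so far, including $\mathbf x_t$ and $p_t$, and of a private random seed. She *lies* on round $t$ if $a_t\ne\mathbf 1\{p_t\le v_t\}$, and she is *truthful* if she never lies. She is *surplus-maximizing* if her strategy maximizes
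$$E\Big[\sum_{t=1}^T\gamma^{t-1}a_t(v_t-p_t)\Big],$$
where $0<\gamma<1$. The seller's regret is
$$R(T)=E\Big[\sum_{t=1}^T (v_t-a_tp_t)\Big].$$
All logarithms are natural.

We use Hoeffding's lemma in the following form (a proof is in Appendix A.2). If $|Y|\le r$, then for every real $s$,
$$E[e^{-sY}]\le\exp\big(-sE[Y]+s^2r^2/2\big).\tag{1}$$

## 4 The LEAP algorithm

Let $\Pi$ denote Euclidean projection onto the unit ball.

> **LEAP algorithm [2]:** The parameters are $\alpha\in(0,1)$, a margin $\epsilon>0$, and $\lambda$. Put $n=\lceil\alpha T\rceil$ and $\mathbf w_1=\mathbf 0$.
>
> *Learning phase* ($t\le n$). Draw $p_t$ uniformly from $[0,1]$, independently of everything so far. After observing $a_t$, set
> $$\mathbf g_t=2(\mathbf w_t\cdot\mathbf x_t-a_t)\mathbf x_t,\qquad \mathbf w_{t+1}=\Pi\Big(\mathbf w_t-\frac{\mathbf g_t}{\lambda t}\Big).$$
>
> *Exploit phase* ($t>n$). Offer $p_t=\mathbf w_{n+1}\cdot\mathbf x_t-\epsilon$.

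Write $\mathbf u_t=\mathbf w_t-\mathbf w^*$ for the error. On every round of the learning phase, $\|\mathbf g_t\|\le4$, and we always have $\|\mathbf u_t\|\le2$.

We take the exploit price as written even when it is negative. The proofs also apply if such prices are raised to zero, because this does not increase the difference between two prices, and a round with $v_t=p_t=0$ has no regret.

### 4.1 Bounding the buyer's lies

Define
$$b_t=\min\Big\{1,\ \frac{2\gamma^{\,n+1-t}}{1-\gamma}\Big\}\quad\text{for }t\le n,\qquad b_t=0\quad\text{for }t>n.$$

**Lemma 1.** *With probability one, a surplus-maximizing buyer lies on round $t$ only if $|v_t-p_t|\le b_t$.*

*Proof.* Fix $t$, and let $A$ be the event that she lies on round $t$ with $|v_t-p_t|>b_t$. She can tell whether $A$ is about to occur before she answers. So she could follow the same strategy, except that on $A$ she is truthful from round $t$ onward. Run both strategies with the same contexts, learning-phase prices and seed. Outside $A$ they coincide.

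On $A$, the new strategy gains $\gamma^{t-1}|v_t-p_t|$ on round $t$. On each later round it earns the best surplus available at the price offered, so it can fall behind only by the amount that this price has increased.

If $t>n$, no price changes. If $t\le n$, only the exploit prices change, each by at most $2$, for a total discounted loss of at most $2\gamma^n/(1-\gamma)$. In this case $|v_t-p_t|\le1$, so on $A$ we have $|v_t-p_t|>2\gamma^{n+1-t}/(1-\gamma)$, and the gain exceeds the loss.

In both cases the new strategy is strictly better at every outcome in $A$. Optimality therefore forces $\Pr[A]=0$. $\square$

The sum of these tolerances is bounded independently of the horizon. Since $s\mapsto\min\{1,2\gamma^s/(1-\gamma)\}$ is nonincreasing, its sum over $s=1,\dots,n$ is at most its integral over $[0,\infty)$. The sum is also at most $n$. Hence
$$\sum_{t=1}^n b_t\ \le\ B:=\min\Big\{n,\ \frac{\log\frac{2e}{1-\gamma}}{\log(1/\gamma)}\Big\}.\tag{2}$$

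### 4.2 Convergence of the learning phase

The next lemma holds for any nonnegative constants $b_t$. In particular, it applies to a truthful buyer with $b_t=0$.

**Lemma 2.** *Suppose that, with probability one, the buyer lies on a round $t\le n$ only if $|v_t-p_t|\le b_t$. Then for $1\le m\le n$,*
$$E\Big[\exp\Big(\frac{\lambda^2m}{32}\|\mathbf u_{m+1}\|^2\Big)\Big]\le\sqrt{em}\,\exp\Big(\frac\lambda4\sum_{t=1}^m b_t\Big).$$

*Proof.* Let $\Phi_t=\frac{\lambda^2t}{32}\|\mathbf u_{t+1}\|^2$, so that $\Phi_0=0$, and let $Y_t=\mathbf g_t\cdot\mathbf u_t$. Projection does not increase the distance to $\mathbf w^*$, so
$$\|\mathbf u_{t+1}\|^2\le\|\mathbf u_t\|^2-\frac{2Y_t}{\lambda t}+\frac{16}{\lambda^2t^2},
\qquad\text{that is,}\qquad
\Phi_t\le\frac{\lambda^2t}{32}\|\mathbf u_t\|^2-\frac{\lambda}{16}Y_t+\frac1{2t}.\tag{3}$$

Let $E_t$ denote expectation given the buyer's seed and the first $t-1$ rounds, which determine $\mathbf u_t$. By hypothesis,
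$$\mathbf 1\{p_t<v_t-b_t\}\le a_t\le\mathbf 1\{p_t\le v_t+b_t\}.$$
Averaging over the uniform price gives $|E_t[a_t\mid\mathbf x_t]-v_t|\le b_t$. Since $|\mathbf u_t\cdot\mathbf x_t|\le2$,
$$E_t[Y_t]=2E_t\big[(\mathbf u_t\cdot\mathbf x_t)^2\big]+2E_t\big[(v_t-a_t)(\mathbf u_t\cdot\mathbf x_t)\big]\ \ge\ \lambda\|\mathbf u_t\|^2-4b_t .$$

Also $|Y_t|\le4\|\mathbf u_t\|$. Exponentiate (3) and apply (1) conditionally, with $s=\lambda/16$ and $r=4\|\mathbf u_t\|$:
$$\log E_t[e^{\Phi_t}]\ \le\ \frac{\lambda^2}{32}\,(t-2+1)\,\|\mathbf u_t\|^2+\frac{\lambda b_t}4+\frac1{2t}\ =\ \Phi_{t-1}+\frac{\lambda b_t}4+\frac1{2t}.$$
Here the $-2$ comes from the mean of $Y_t$, and the $+1$ is the term $s^2r^2/2$. Thus
$$E[e^{\Phi_t}]\le e^{\lambda b_t/4+1/(2t)}\,E[e^{\Phi_{t-1}}].$$
Multiplying over $t\le m$ and using $\sum_{t\le m}1/t\le1+\log m$ proves the lemma. $\square$

### 4.3 Regret bound

**Theorem 1.** *Let $n=\lceil\alpha T\rceil\ge2$, and let $B$ be as in (2). Run LEAP with $\epsilon=\sqrt{\Lambda/n}$, where*
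$$\Lambda\ \ge\ \frac{32\log n}{\lambda^2}+\frac{8B}{\lambda}.\tag{4}$$
*Then its regret against a surplus-maximizing buyer satisfies*
$$R(T)\le n+4\epsilon T\le 2\alpha T+4\sqrt{T\Lambda/\alpha}.$$
*Against a truthful buyer, the same holds with $B$ replaced by $0$.*

*Proof.* Each learning round has regret at most $1$. On an exploit round, $v_t-p_t=\epsilon-\mathbf u_{n+1}\cdot\mathbf x_t$. If $\|\mathbf u_{n+1}\|<\epsilon$, this gap lies in $(0,2\epsilon)$, so the buyer accepts by Lemma 1 and the regret is below $2\epsilon$. In any event the regret is either $v_t\le1$ or $v_t-p_t\le\epsilon+2$. Hence, for every $\epsilon>0$,
$$R(T)\le n+2T\big(\epsilon+\Pr[\|\mathbf u_{n+1}\|\ge\epsilon]\big).\tag{5}$$

By Lemmas 1 and 2, inequality (2) and Markov's inequality,
$$\Pr[\|\mathbf u_{n+1}\|\ge\epsilon]\le\sqrt{en}\,\exp\Big(\frac{\lambda B}4-\frac{\lambda^2\Lambda}{32}\Big)\le\sqrt{e/n}\le\epsilon .$$
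The second step is (4), and the third uses $\Lambda\ge8\log2>e$. This gives $R(T)\le n+4\epsilon T$. The second bound follows from $\alpha T\le n\le2\alpha T$.

For a truthful buyer, take every $b_t=0$. $\square$

It remains to check that the margin used in [2] is large enough. That margin comes from substituting a bound of the form $\ell/\log(1/\gamma)$ on the number of lies into an error bound for SGD, at a confidence level $\delta$ of order $n^{-1/2}$. Lemma 3 of [2] gives $\ell=\log\big(32n\delta^{-1}\log(2/\delta)+1\big)$. We leave $\delta$ and $\ell$ free, so the statement does not depend on exactly how they are set.

**Corollary 1 (the main theorem of [2]).** *Let $n=\lceil\alpha T\rceil\ge4$, $G=4$, $0<\delta\le n^{-1/2}$ and $\ell\ge\log(2\sqrt n)$. Put*
$$\Lambda=\frac{\big(624\log(\log(n)/\delta)+e^2\big)G^2}{\lambda^2}+\frac{4e^2\ell}{\lambda\log(1/\gamma)}.$$
*Then LEAP with $\epsilon=\sqrt{\Lambda/n}$ has regret $R(T)\le2\alpha T+4\sqrt{T\Lambda/\alpha}$ against a surplus-maximizing buyer. In particular, if $\alpha=T^{-1/3}$ and both $\log(1/\delta)$ and $\ell$ are $O(\log n)$, then*
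$$R(T)\le 2T^{2/3}+4T^{2/3}\sqrt\Lambda=O\Big(T^{2/3}\sqrt{\log T+\frac{\log T}{\log(1/\gamma)}}\Big),$$
*where the implied constant depends on $\lambda$ but not on $\gamma$ or $d$.*

For $\gamma$ bounded away from zero, this is the rate $O\big(T^{2/3}\sqrt{\log T/\log(1/\gamma)}\big)$ quoted in the introduction. The proof is a comparison of constants, given in Appendix A.1.

## 5 Extension: a margin for patient buyers

Lemma 1 shows that almost all of the bias falls on the last few learning rounds. Those rounds have small step sizes, so we can afford to let the buyer behave arbitrarily on them. The resulting bound is additive in the buyer's horizon, in the spirit of [6].

**Theorem 2.** *Let $n=\lceil\alpha T\rceil\ge2$, and put*
$$k=\Big\lceil\frac{\log\big(2/(1-\gamma)^2\big)}{\log(1/\gamma)}\Big\rceil,\qquad \epsilon=\frac8\lambda\Big(\sqrt{\frac{\log n}{n}}+\frac kn\Big).$$
*Then LEAP has regret $R(T)\le n+4\epsilon T$ against a surplus-maximizing buyer. For $\alpha=T^{-1/3}$ this gives*
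$$R(T)\le2T^{2/3}+\frac{32}{\lambda}\Big(T^{2/3}\sqrt{\log T}+kT^{1/3}\Big).$$

*Proof.* By (5), it suffices to show that $\Pr[\|\mathbf u_{n+1}\|\ge\epsilon]\le\epsilon$. If $k>n/2$, then $\epsilon>4/\lambda\ge2$ and the probability is zero.

Otherwise, let $m=n-k\ge n/2$ and $r=\frac8\lambda\sqrt{\log(n)/n}$. The choice of $k$ gives
$$\sum_{t\le m}b_t\le\frac{2\gamma^{k+1}}{(1-\gamma)^2}\le1 .$$
Since $\lambda^2mr^2/32\ge\log n$ and $\lambda\le2$, Lemmas 1 and 2 and Markov's inequality yield
$$\Pr[\|\mathbf u_{m+1}\|\ge r]\le\frac{\sqrt{en}\;e^{\lambda/4}}{n}\le\frac e{\sqrt n}\le\frac{4\sqrt{\log 2}}{\sqrt n}\le r\le\epsilon .$$
Each of the remaining $k$ updates moves the iterate by at most $4/(\lambda m)\le8/(\lambda n)$. So $\|\mathbf u_{n+1}\|\ge\epsilon$ implies $\|\mathbf u_{m+1}\|\ge r$, as required.

The last claim follows from $T^{2/3}\le n\le\min\{2T^{2/3},T\}$. $\square$

Writing $T_\gamma=1/(1-\gamma)$, we have $k\le1+T_\gamma\log(2T_\gamma^2)$. As long as $T_\gamma\log T_\gamma=O(T^{1/3})$, this bound has the same order as the one Theorem 1 gives for a truthful buyer.

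## 6 Conclusion

We have derived the regret guarantee for LEAP from two facts. An optimal buyer lies only near her value, and the resulting bias enters the exponential moment of the error as a constant factor. As in [2], the seller uses $\lambda$ and $\gamma$ to set his parameters. Lemma 1 uses the buyer's exact optimality, which is the hypothesis of the original theorem. It would be interesting to find an equally short argument for buyers who are only approximately optimal.

## A Appendix

### A.1 Proof of Corollary 1

We verify (4) term by term. Since $\log n\ge1$ and $\delta\le n^{-1/2}$, we have $\log(\log(n)/\delta)\ge\frac12\log n$. So the first term of $\Lambda$ exceeds $32\log(n)/\lambda^2$.

For the second term, we claim that
$$B\le\frac{\log(2en)}{\log(1/\gamma)}.$$
If $1/(1-\gamma)\le n$, this is immediate from (2). Otherwise $\log(1/\gamma)<1/(n-1)$, and the right side is at least $2(n-1)\ge n\ge B$.

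Finally, $8\log(2en)\le24\log(2\sqrt n)\le4e^2\ell$. So the second term of $\Lambda$ is at least $8B/\lambda$, and Theorem 1 applies. $\square$

### A.2 Hoeffding's lemma

We recall the standard proof of (1). Let $\psi(s)=\log E[e^{-sY}]$, so that $\psi(0)=0$ and $\psi'(0)=-E[Y]$. The second derivative $\psi''(s)$ is the variance of $Y$ under the distribution reweighted in proportion to $e^{-sY}$. This variance is at most $r^2$, because $|Y|\le r$. Taylor's theorem now gives $\psi(s)\le-sE[Y]+s^2r^2/2$. $\square$
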